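# Sharp Limits of Closed-Form Solutions to the 3D Dubins Path Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shortest arc–segment–arc (CSC) path between two spatial configurations can be found by inverse kinematics, but it is not always the shortest path with minimum turning radius $r$. We prove that it is at most $2\pi r$ too long, and that it is optimal whenever the endpoints are at least $4r$ apart. When the start and goal tangent lines are skew, one explicit inequality decides whether it is optimal. The goal positions where it is not have volume exactly $5\pi^2r^3$, averaged over goal headings. We then show that no closed-form solution improves any of these three constants. Here a closed form may use arithmetic, exponentials, trigonometric functions of bounded angles, branching, equation solving and finite-dimensional optimization, a bounded number of times. Every such solution gives a wrong length at almost every goal where the CSC solution does.

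## I. Introduction and Related Work

A vehicle that drives forward in the plane with turning radius at least $r$ always has a shortest route of type CSC or CCC, where C is an arc of radius $r$ and S is a segment. This is Dubins' theorem of 1957 [1]. In space a third type appears. Sussmann [2] proved that a minimizer is CSC, CCC or a smooth *helicoidal arc*, and that the last type cannot be dropped. Bae et al. [3] extended this classification to the boundary of the reachable set. Aircraft guidance [4] and tubular robot design [5] nevertheless rely on CSC paths, because these can be computed.

Hota and Ghose [4] construct CSC paths numerically for distant endpoints. Following a suggestion of Balkcom, Furtuna and Wang [6], Baez, Navkar and Becker [7] treat a CSC path as a five-joint arm and obtain its solutions from a single polynomial. They propose extending the method to CCC and helicoidal paths, in order to find true shortest paths. Xu, Baryshnikov and Sung [8] reduce the CSC problem to a search in two variables. In the plane, the region where each path type is optimal is known [9], and CSC paths suffice beyond distance $4r$ (see [10]). We know of no published spatial counterpart to these planar results.

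This paper determines what is lost by using only CSC paths in space. It also shows that the extension proposed in [7] is impossible in closed form, for any fixed number of joints. The closest precedents for the second result are examples of optimal cost functions that are not subanalytic [11], [12].

### A. Problem statement

Scale so that $r=1$. A *path* is a unit-speed curve $\gamma:[0,L]\to\mathbb R^3$ whose tangent $v=\gamma'$ is 1-Lipschitz, with $\gamma(0)=0$ and $v(0)=a$ for a fixed unit vector $a$. Its *goal* is $(x,b)=(\gamma(L),v(L))\in\mathbb R^3\times S^2$.

Let $L^*$ be the length of a shortest path to a goal. Let $L_{\rm CSC}$ be the length of a shortest CSC path, whose components may have zero length. A goal is *skew* if $\det(a,b,x)\ne0$. The other goals form a null set. Put

$$X=|x|^2,\qquad E=|a-b|^2,\qquad G=(a+b)\cdot x,\qquad K=(a-b)\cdot x,$$
$$W=\sqrt{XE+G^2-K^2},\qquad B=\sqrt{(X-E)^2+4K^2}.$$

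Let $\mathcal H$ be the set of skew goals with $L^*<L_{\rm CSC}$.

**Theorem 1.**

(a) *A skew goal has $L_{\rm CSC}=L^*$ if and only if*
$$W\left[(X+E)^2+4G^2-8(X+E)\right]\ \ge\ 8GB.\tag{1}$$

(b) *Every goal with $|x|\ge4$ has $L_{\rm CSC}=L^*$. The set $\mathcal H$ is open and contains goals with $|x|$ arbitrarily close to $4$.*

(c) *The set $\mathcal H$ has measure $20\pi^3$ in $\mathbb R^3\times S^2$. Equivalently, its volume in $x$, averaged over $b$, is $5\pi^2$.*

(d) *Every goal has $L_{\rm CSC}\le L^*+2\pi$.*

We call a set or function *closed-form* if it is first-order definable from real constants, $+$, $\times$, $<$, $\exp$, and the sine restricted to $[0,2\pi]$. This allows logarithms, inverse trigonometric functions, derivatives and case distinctions. It also allows exact solution of any finite system built from these functions, and exact minimization over its solutions.

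Thus $L_{\rm CSC}$ is closed-form. So is the least path length over the inverse kinematic solutions of any arm with finitely many prismatic joints and bounded revolute or screw joints, provided length is a closed-form function of the joint values. A planner that returns no path may be assigned the value $-1$.

**Theorem 2.** *Let $f:\mathbb R^3\times S^2\to\mathbb R$ be closed-form.*

(a) *$f\neq L^*$ at almost every goal in $\mathcal H$.*

(b) *For all constants $A\ge1$ and $C<2\pi$, the estimate $L^*\le f\le AL^*+C$ fails on a set of positive measure.*

Sections III–V prove Theorem 1, and Section VI proves Theorem 2.

## II. Model

### A. CSC paths

Consider a CSC path with arc lengths $\psi_1,\psi_2\in[0,2\pi]$ and a segment of length $d\ge0$ and direction $u$. When $d=0$, $u$ is the common tangent of the arcs. There are unit vectors $e_1,e_2\perp u$ such that the tangents of arc $i$ are $u\cos\theta+e_i\sin\theta$ for $0\le\theta\le\psi_i$. Let $\phi$ be the angle from $e_1$ to $e_2$. We abbreviate

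$$c_i=\cos\tfrac{\psi_i}2,\quad s_i=\sin\tfrac{\psi_i}2,\quad t_i=\tan\tfrac{\psi_i}2,\quad k_i=1-\cos\psi_i,\quad \sigma=\tfrac{\psi_1+\psi_2}2,\quad\tau=\tfrac{\psi_1-\psi_2}2 .$$

With the chord directions $w_i=c_iu+s_ie_i$, the forward kinematics are

$$a+u=2c_1w_1,\qquad b+u=2c_2w_2,\qquad x=2s_1w_1+d\,u+2s_2w_2.\tag{2}$$

Conversely, unit vectors $u,w_1,w_2$ that satisfy (2) and $u\cdot w_i=c_i$, with $d\ge0$, describe a CSC path.

Set $D=d\,c_1c_2+\sin\sigma$. When $c_1c_2\neq0$, this equals $c_1c_2(d+t_1+t_2)$. From (2),

$$c_1c_2x-s_1c_2a-c_1s_2b=Du,\qquad |\det(a,b,x)|=4|D\,s_1s_2\sin\phi|.\tag{3}$$

Suppose $\sin\psi_1\sin\psi_2\ne0$. Fix $a$ and $b$, and move $u$ with velocity $\xi\perp u$. Then $\dot\psi_i=-e_i\cdot\xi$. Differentiating $x=t_1(a+u)+d\,u+t_2(b+u)$ gives

$$\dot x=\big(\dot d-(e_1+e_2)\cdot\xi\big)u+J\xi,\qquad J=d\,I+t_1n_1n_1^\top+t_2n_2n_2^\top,\tag{4}$$

where $n_i=u\times e_i$ and $J$ acts on $u^\perp$.

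Let $\phi_1$ be the azimuth of the first arc about $a$. Then $(\psi_1,\phi_1)$ are polar coordinates of $u$ about $a$, and $(\psi_2,\phi)$ are polar coordinates of $b$ about $u$. The Jacobian of the map from the five joint values to the goal is therefore, up to orientation,

$$\sin\psi_1\sin\psi_2\det J=4s_1s_2\,(dD+s_1s_2\sin^2\phi).\tag{5}$$

The right side is valid for all joint values by continuity.

Two simple facts will be used repeatedly.

- **Extension.** For any $\varepsilon>0$, the extensions of a given path by length at most $\varepsilon$ reach a set of goals with nonempty interior. Indeed, (5) is nonzero for small positive $\psi_1,\psi_2,d$.
- **Semicontinuity.** Both $L^*$ and $L_{\rm CSC}$ are lower semicontinuous, and attained when finite. This follows from compactness of the paths, or of the joint values, of bounded length.

### B. Extremals

Write a covector at $(\gamma,v)$ as $(p,q)$ with $q\perp v$, and put $m=v\times q$. The maximized Hamiltonian of Pontryagin's principle is $p\cdot v+|m|$. A shortest path has a nonzero covector along which

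$$p,\qquad M=\gamma\times p+m,\qquad h=p\cdot v+|m|\in\{0,1\}$$

are constant, and $v'=m\times v/|m|$ wherever $m\ne0$. We call a path with such a covector an *extremal*. The number $j=p\cdot m=p\cdot M$ is also constant. The next lemma is a form of Sussmann's classification [2].

**Lemma 1.** *An extremal with $j\ne0$ is analytic and is determined by $(p,M)$. An extremal with $j=0$ is planar if $h=0$, and is planar or CSC if it is a shortest path.*

*Proof.* If $j\neq0$, then $m$ never vanishes and the equations are analytic. If $p=0$, the path is a circular arc.

Otherwise $j=0$ gives $m=(x_*-\gamma)\times p$ for some point $x_*$. So $m$ vanishes exactly when $\gamma$ is on the line $\ell=x_*+\mathbb Rp$. Off $\ell$, the vector $m'=p\times v$ is parallel to $m$, and the path is a unit circular arc in a plane containing $\ell$. On $\ell$ we have $p\cdot v=h$.

If $h>|p|$, the path misses $\ell$. If $h<|p|$, it crosses $\ell$ transversally and keeps its plane. If $h=|p|$, it meets $\ell$ only with tangent $p/|p|$, so an excursion between two meetings consists of full circles. A shortest path contains no full circle, and so is CSC. ∎

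## III. Solution

### A. Initial setup

We first confine the two ends of an arbitrary path. The first inequality below is the classical chord bound of Schwarz.

**Lemma 2.** *For $0<s<2\pi$, every path of length at least $s$ satisfies*
$$|\gamma(s)|\ge2\sin\frac s2,\qquad \frac{2\,a\cdot\gamma(s)}{|\gamma(s)|^2}\ge\cot\frac s2 .$$
*Equality in the first bound forces $\gamma|_{[0,s]}$ to be a unit circular arc.*

*Proof.* The angle between $v(t)$ and $v(s/2)$ is at most $|t-s/2|<\pi$. Hence $|\gamma(s)|\ge\gamma(s)\cdot v(s/2)\ge2\sin(s/2)$. If equality holds, each half is a unit arc, and their displacements normal to $v(s/2)$ cancel. They then form one arc.

The inverted curve $2\gamma/|\gamma|^2$ has speed $2/|\gamma|^2\le1/(2\sin^2(s/2))$. So $2a\cdot\gamma/|\gamma|^2-\cot(s/2)$ is nondecreasing. It tends to $0$ as $s\to0$, because $a\cdot\gamma=s+O(s^3)$ and $|\gamma|^2=s^2+O(s^4)$. ∎

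Fix a skew goal, and now let $\psi_1,\psi_2$ be free variables. We use both the strip $0<\sigma<\pi$ and the triangle $\Delta=\{\psi_1,\psi_2\ge0,\ \sigma<\pi\}$. Define

$$N=c_1c_2x-s_1c_2a-c_1s_2b .$$

Since $a,b,x$ are independent, $N$ vanishes only if $c_1=c_2=0$, which does not occur on these sets. Expanding gives $|N|^2-\sin^2\sigma=c_1c_2Q$, where

$$2Q=\underbrace{(X+E)\cos\sigma-2G\sin\sigma}_{S(\sigma)}+\underbrace{(X-E)\cos\tau-2K\sin\tau}_{R(\tau)}.\tag{6}$$

Define

$$\delta=\frac{Q}{|N|+\sin\sigma},\qquad u=\frac N{|N|},\qquad w_1=\frac{a+u}{2c_1},\qquad w_2=\frac{b+u}{2c_2}.$$

All four are smooth, because $u=-a$ where $c_1=0$ and $u=-b$ where $c_2=0$. The vectors $w_i$ need not have unit length.

Since $|N|=\delta c_1c_2+\sin\sigma$, equations (2) hold with $d=\delta$. Moreover,

$$u\cdot w_i=c_i|w_i|^2,\qquad \frac{\partial\delta}{\partial\psi_i}=-|w_i|^2.\tag{7}$$

The first identity follows from $|2c_iw_i-u|=1$. For the second, differentiate $x=t_1(a+u)+\delta u+t_2(b+u)$ and take the inner product with $u$. Both extend to $c_1c_2=0$ by continuity.

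For $(\psi_1,\psi_2)\in\Delta$, put

$$\Omega_1=\{y:c_1|y|^2\le2s_1\,a\cdot y\},\qquad \Omega_2=\{y:c_2|x-y|^2\le2s_2\,b\cdot(x-y)\}.$$

Apply Lemma 2 to a path and to its reversal. It shows that every path to the goal lies in $\Omega_1$ for $s\le\psi_1$, and in $\Omega_2$ for $s\ge L-\psi_2$.

**Lemma 3.** *Let $(\psi_1,\psi_2)\in\Delta$. If $\delta\ge0$, then $\delta$ is the distance between $\Omega_1$ and $\Omega_2$, and exactly one pair of points attains it. If $\delta>0$, then*
$$L^*\ge\Phi:=\psi_1+\psi_2+\delta .$$

*Proof.* The set $\Omega_i$ is a ball of radius $t_i$ if $\psi_i<\pi$, and the exterior of a ball of radius $-t_i$ if $\psi_i>\pi$. At least one of the two is a ball. The centers are $t_1a$ and $x-t_2b$, which are the points used as search variables in [8]. They are distinct because $N\neq0$. Also

$$\delta=\pm|x-t_1a-t_2b|-t_1-t_2,$$

with the sign of $c_1c_2$. This is the distance between two separated spheres, or between two nested ones.

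If $\psi_1=\pi$, then $\Omega_1$ is a half-space, and $\delta=-a\cdot(x-t_2b)-t_2$ is again the distance. The case $\psi_2=\pi$ is symmetric.

When $\delta>0$ the regions are disjoint. Hence $\psi_1<L-\psi_2$, and the middle part of the path has length at least $\delta$. ∎

### B. Recognizing a shortest CSC path

Call a CSC path *tight* if $\psi_1+\psi_2<2\pi$ and $D>0$. When $\psi_1>\pi$, this means that $\psi_2<\pi$ and $d+t_1+t_2<0$.

**Lemma 4.** *A CSC path to a skew goal is a shortest path if and only if it is tight. A skew goal has at most one tight path.*

*Proof.* Let the path be tight. By (3), the functions $u,\delta,w_i$ of Section III-A, evaluated at its arc lengths, equal its own $u,d,w_i$. This is immediate if $c_1c_2\ne0$, and follows by continuity otherwise. If $d>0$, Lemma 3 shows that the path is shortest. If $d=0$, decrease $\psi_1$ slightly. This makes $\delta>0$ by (7), and we pass to the limit.

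Any path of the same length to this goal must pass through the closest pair of Lemma 3 at times $\psi_1$ and $\psi_1+d$. By the equality case of Lemma 2, it is the same path.

For the converse we use a reflection, as in the standard Maxwell point argument (see [13]). Suppose the path is not tight. By (3), $Ds_1s_2\sin\phi\ne0$, so some arc exceeds $\pi$. By reversal assume $\psi_1>\pi$. Then either $\psi_2\ge\pi$, or $\psi_2<\pi$ and $d+t_1+t_2>0$.

Choose $\psi_2'\in(0,\min(\psi_2,\pi))$ with $d+t_1+t_2'>0$. Then choose $\psi_1'\in(\pi,\psi_1)$ with $d+t_1'+t_2'=0$. By (3), the end tangent lines of the subpath with lengths $(\psi_1',d,\psi_2')$ lie in a plane $\Pi$. The subpath is not planar, so one of its arcs leaves $\Pi$.

Reflect the subpath in $\Pi$. This gives a nonplanar path with the same length and goal. At one end of the reflected part, its curvature vector jumps between two unit vectors. It also jumps inside that part. The new path is therefore neither CSC nor analytic, and by Lemma 1 it is not shortest. ∎

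### C. Eliminating $\psi_1$ and $\psi_2$

We now prove Theorem 1(a). In (6), the maximum of $R$ is $B$. Let it be attained at $\tau_*\in[-\pi,\pi]$. For a skew goal,

$$(X+E)^2-B^2=4|x\times(a-b)|^2>0 .$$

Hence $S+B$ has exactly one zero $\sigma_*\in(0,\pi)$, and is negative on $(\sigma_*,\pi]$. Since $S^2+S'^2=(X+E)^2+4G^2=B^2+4W^2$, we have $S'(\sigma_*)=-2W$. Solving the two linear equations $S=-B$ and $S'=-2W$ gives

$$\sin\sigma_*=\frac{2W(X+E)+2GB}{(X+E)^2+4G^2}.$$

At $(\sigma_*,\tau_*)$ we have $\delta=0$ and $|N|=\sin\sigma_*$. So (6) and (7) give

$$|w_1|=|w_2|=\rho,\qquad\text{where}\quad \rho^2=\frac W{4\sin\sigma_*}.$$

The number $\rho$ is continuous in the goal, and (1) says exactly that $\rho\ge1$. By (2),

$$|x|\le4\rho.\tag{8}$$

By Lemma 4, it remains to show that a tight path exists if and only if $\rho\ge1$.

*1) If $\rho\ge1$, then $(\sigma_*,\tau_*)$ lies in $\Delta$.* At this point put $\nu=w_1\cdot w_2/\rho^2$. By (2), the complex vector $z=a-b+ix$ equals $2(e^{i\psi_1/2}w_1-e^{-i\psi_2/2}w_2)$. Using the bilinear product $z\cdot z=E-X+2iK$, we find

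$$0\le B=-\operatorname{Re}\big(e^{-i\tau_*}z\cdot z\big)=8\rho^2(\nu-c_1c_2+s_1s_2).$$

The unit vectors $u,w_1/\rho,w_2/\rho$ are independent, since their span contains $a,b,x$. By (7), their Gram determinant is

$$1-\nu^2-\rho^2(c_1^2+c_2^2-2\nu c_1c_2)>0 .$$

The bracket is nonnegative, so we may replace $\rho$ by $1$. This gives $|\nu-c_1c_2|<|s_1s_2|$. Together with $B\ge0$, it forces $s_1s_2>0$. Thus $\cos\tau_*>\cos\sigma_*$, that is, $|\tau_*|<\sigma_*$.

In particular, when $\rho=1$, equations (2) and (7) give a tight path with $d=0$.

*2) If $\rho>1$, a tight path exists.* The set $\Delta\cap\{\delta\ge0\}$ lies in $\{\sigma\le\sigma_*\}$ and is compact. Maximize $\Phi$ on it. By (7), $\partial\Phi/\partial\psi_i=1-|w_i|^2$.

Every maximizer has $|w_i|\le1$. This is automatic if $\psi_i=0$. If $\psi_i>0$ and $|w_i|>1$, decreasing $\psi_i$ would increase both $\delta$ and $\Phi$.

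The point $(\sigma_*,\tau_*)$ is therefore not a maximizer. So the maximum exceeds $2\sigma_*$, and $\delta>0$ at a maximizer. We are then free to increase $\psi_i$, which forces $|w_i|=1$. Equations (2) and (7) now give a CSC path with $d=\delta$ and $D=|N|>0$.

*3) If a tight path exists, then $\rho\ge1$.* Suppose first that $d>0$. Keeping $\phi$ fixed, shorten the longer arc until both arcs are below $\pi$, and then let $d\to\infty$. The paths remain tight, and their goals remain skew by (3).

Along this deformation $\rho\ne1$, since otherwise step 1 would give a second tight path. Eventually $\rho>1$ by (8). So $\rho>1$ throughout. The case $d=0$ follows by continuity. This proves Theorem 1(a). ∎

### D. Bounding the excess length

Let $g(\theta)=\theta-\sin\theta$. For $u\in S^2$, let $\theta_1,\theta_2\in[0,\pi]$ be its angles with $a,b$. Define four functions on the sphere by

$$F_{\pm\pm}(u)=x\cdot u+g(\psi_1)+g(\psi_2),$$

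where the $i$-th sign selects $\psi_i=\theta_i$ (plus) or $\psi_i=2\pi-\theta_i$ (minus). They are continuous, and they are $C^2$ away from $-a$ and $-b$.

The term $g(\psi_i)$ has gradient $-k_ie_i$ and Hessian $\sin\psi_i\,I-t_in_in_i^\top$. Both vanish at $\theta_i=0$. Hence at a critical point, (2) holds with $d=x\cdot u-\sin\psi_1-\sin\psi_2$. The critical value is $\psi_1+\psi_2+d$, and the Hessian is $-J$. A critical point with $d\ge0$ is thus a CSC path whose length is the critical value.

Let $y_1$ be the gradient of $x\cdot u-g(\theta_2)$ at $-a$. Let $y_2$ be the gradient of $x\cdot u-g(\theta_1)$ at $-b$. Call a goal *ordinary* if $b\ne\pm a$ and $|y_1|,|y_2|\ne2$. For fixed $b\neq\pm a$ this excludes two cylinders of positions, so almost every goal is ordinary.

**Lemma 5.** *If a path of length $L$ reaches an ordinary goal, then $L_{\rm CSC}\le L+2\pi$.*

*Proof.* The angle $\theta(s)$ between $v(s)$ and a fixed $u$ is 1-Lipschitz. Therefore $L-x\cdot u=\int_0^L(1-\cos\theta)\,ds$ is at least the total variation of $g(\theta(s))$. This variation is at least $|g(\theta_1)-g(\theta_2)|$. If $u=-v(s)$ for some $s$, it is at least $2\pi-g(\theta_1)-g(\theta_2)$. Since $g(2\pi-\theta)=2\pi-g(\theta)$, we obtain

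$$F_{-+},\,F_{+-}\le L+2\pi\ \text{ on }S^2,\qquad F_{--}(-v(s))\le L+2\pi\ \text{ for all }s.\tag{9}$$

At distance $\varepsilon$ from $-b$ we have $g(\theta_2)=\pi-\varepsilon-\sin\varepsilon$, a conical peak of slope $2$. The same holds for $g(\theta_1)$ at $-a$.

Suppose $|y_2|>2$. Then the maximum of $F_{-+}$ is not at $-b$. Nor is it at $-a$, where $F_{-+}$ is a smooth function plus a conical pit. So it is a smooth critical point, and $J\ge0$ there. As $t_1\le0$, we get $d\ge e_2^\top Je_2\ge0$, and (9) finishes this case. If $|y_1|>2$, use $F_{+-}$ instead.

Now suppose $|y_1|,|y_2|<2$. Then $-a$ and $-b$ are strict local minima of $F_{--}$, and its gradient is bounded away from zero near them. Assume that every critical point in $Y=\{F_{--}\le L+2\pi\}$ has $d<0$. Since $t_1,t_2\le0$, each is a nondegenerate minimum. Together with $-a$ and $-b$, this gives finitely many minima in the compact set $Y$.

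Surround these minima by small disjoint neighborhoods that are components of strict sublevel sets. Every downhill gradient line starting in $Y$ enters one of these neighborhoods and cannot leave it. This splits $Y$ into disjoint relatively open sets, with $-a$ and $-b$ in different ones. But by (9), the curve $-v(s)$ joins these two points within $Y$. So some critical point in $Y$ has $d\ge0$. ∎

## IV. Special Cases

### A. Goals that are not ordinary

Extend a shortest path by at most $\varepsilon$ to an ordinary goal. At the new goal, Lemma 5 gives a CSC path of length at most $L^*+\varepsilon+2\pi$. Let $\varepsilon\to0$ and use semicontinuity. This proves Theorem 1(d).

### B. Distant goals that are not skew

Skew goals with $|x|\ge4$ satisfy (1), by (8). For any other goal with $|x|\ge4$, dilate a shortest path by $1+\varepsilon$. Then extend it by at most $\varepsilon$ to a skew goal, which is still farther than $4$. There a CSC path has length at most $(1+\varepsilon)L^*+\varepsilon$. Semicontinuity gives $L_{\rm CSC}=L^*$.

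### C. Parallel headings

The set $\mathcal H$ is open by Theorem 1(a). Take $b=a$ and $x=\xi a+\zeta e$, where $e\perp a$ is a unit vector and $\xi,\zeta>0$. Then (1) fails exactly when $\xi^2+\zeta^2<4\zeta$. Both sides of (1) are continuous, so all nearby skew goals lie in $\mathcal H$. Taking $\zeta$ close to $4$ and $\xi$ small completes the proof of Theorem 1(b).

## V. Results

We compute the measure of $\mathcal H$ as a flux through its boundary. Let $\mathcal W$ be the set of skew goals reached by a tight path with $d=0$. By Lemma 4, it is parametrized injectively by

$$\psi_1,\psi_2>0,\qquad\psi_1+\psi_2<2\pi,\qquad\phi_1,\phi\in\mathbb R/2\pi\mathbb Z,\qquad\sin\phi\ne0.$$

By (5), the joint values are local coordinates near $\mathcal W$ if we allow $d$ to be negative. Goals on the side $d\ge0$ have tight paths.

Nearby goals on the side $d<0$ lie in $\mathcal H$. Otherwise, take tight paths to a sequence of such goals converging to a point of $\mathcal W$. A subsequence converges to a CSC path with $\sigma\le\pi$ and $D\ge0$. Its goal is skew, so $D>0$, and this also rules out $\sigma=\pi$. The limit is therefore the unique tight path, contradicting local injectivity of the coordinates.

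Conversely, a skew boundary point of $\mathcal H$ has $\rho=1$ and so lies in $\mathcal W$.

The set $\mathcal H$ is bounded and semialgebraic. The dilation field $(x,0)$ has divergence $3$ and is tangent to $\{\det(a,b,x)=0\}$. So $3\operatorname{vol}\mathcal H$ is its flux through $\mathcal W$ toward increasing $d$.

The Jacobian (5) is positive on $\mathcal W$. The flux density is obtained from it by replacing the column $\partial x/\partial d=u$ with

$$x=(\sin\psi_1+\sin\psi_2)u+k_1e_1+k_2e_2 .$$

By (4), this density is

$$\sin\psi_1\sin\psi_2\Big[(\sin\psi_1+\sin\psi_2)\det J+(e_1+e_2)^\top\operatorname{adj}(J)\,(k_1e_1+k_2e_2)\Big].$$

At $d=0$ we have $\det J=t_1t_2\sin^2\phi$ and $\operatorname{adj}J=t_1e_1e_1^\top+t_2e_2e_2^\top$. The second term in the bracket is thus

$$(1+\cos\phi)\big[t_1(k_1+k_2\cos\phi)+t_2(k_2+k_1\cos\phi)\big].$$

Since $t_i\sin\psi_i=k_i$, the mean of the density over $\phi$ is $(k_1+k_2)(k_1\sin\psi_2+k_2\sin\psi_1)$. By symmetry, its integral over $\Delta$ is

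$$2\int_0^{2\pi}\!\!\int_0^{2\pi-\psi_1}(k_1^2+k_1k_2)\sin\psi_2\,d\psi_2\,d\psi_1=3\int_0^{2\pi}(1-\cos\psi_1)^3\,d\psi_1=15\pi .$$

Hence $\operatorname{vol}\mathcal H=\frac13(2\pi)^2\cdot15\pi=20\pi^3$. This completes the proof of Theorem 1. ∎

The experiment in [7] draws $x$ uniformly from $[-4,4]^3$ and $b$ uniformly from the sphere. This sample space contains $\mathcal H$. The shortest CSC path therefore fails to be a true shortest path with probability exactly

$$5\pi^2/512\approx9.64\%.$$

The seven-solution goal displayed in [7] is not among the failures. It is skew, the left side of (1) is about $220$, and the right side is negative.

## VI. Limits of Closed-Form Solutions

We use two published facts about closed-form sets.

- They are definable in the o-minimal structure $\mathbb R_{\rm an,exp}$. Hence they split into finitely many analytic cells, and closed-form functions are analytic on the cells of such a decomposition [14]. Definable choice holds, as in every o-minimal expansion of the real field.
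- Each is the projection of a set given by a quantifier-free formula in the same functions. This is model completeness. It follows from [15], which treats the restricted exponential and sine, together with [16, Theorem B], which adjoins the unrestricted exponential. See also [14].

### A. Helicoidal arcs have no closed form

Consider an extremal with $j\ne0$, and let $\lambda=|m|=h-p\cdot v$. Expanding $p$ in the orthonormal frame $v$, $m/\lambda$, $m\times v/\lambda$ gives

$$(\lambda\lambda')^2=P(\lambda):=\lambda^2\big(|p|^2-(h-\lambda)^2\big)-j^2 .$$

Wherever $\lambda'\ne0$, the coordinate $y=p\cdot\gamma$ therefore satisfies

$$dy=\omega:=\frac{(h-\lambda)\lambda\,d\lambda}{\mu},\qquad \mu^2=P(\lambda).\tag{10}$$

Call the extremal *generic* if $P$ has four distinct roots and $\lambda'(0)\ne0$. For fixed $h$, the initial data are $m(0)\perp a$ and the component $p_\perp$ of $p$ normal to $a$. Rotating $p_\perp$ about $a$ preserves $|p|$, and only finitely many rotation angles are nongeneric. So generic data form an open set of full measure.

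**Lemma 6.** *A closed-form subset of the trace $\{(\gamma(s),v(s)):s\ge0\}$ of a generic extremal contains no arc of that trace.*

The proof follows the differential-form method of Ax [17]. Risch [18] proved the related theorem that implicitly elementary integrals are elementary, and Bianconi [19] applied Ax's theorem to nondefinability.

*Proof.* Suppose it contains an arc. Its image in the $(\lambda,y)$-plane is a closed-form null set. By cell decomposition, a primitive $y(\lambda)$ of (10) is then closed-form on some interval.

By model completeness, the graph of $\lambda\mapsto(\mu,y)$ is the projection of a set $\Theta\cap\Gamma$. Here $\Theta$ is semialgebraic. The set $\Gamma$ is defined by finitely many equations among the coordinates, each of the form $z=e^t$ or $(z_1,z_2)=(\cos t,\sin t)$. Choose an analytic curve in $\Theta\cap\Gamma$ over a subinterval. Let $V$ be its complex Zariski closure, which is irreducible. Every subarc is Zariski dense in $V$.

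To each equation of $\Gamma$ attach a closed rational 1-form on $V$:

$$\frac{dz}z-dt\qquad\text{or}\qquad\frac{d(z_1+iz_2)}{i(z_1+iz_2)}-dt .$$

These forms are real, since $z_1^2+z_2^2=1$ on $V$, and they vanish along the curve. Select from them a basis $\omega_1,\dots,\omega_n$ for their span over the rational functions on $V$.

Shrink the curve so that, near it, $V$ is smooth and the selected forms are pointwise independent. Arrange also that each polynomial defining $\Theta$ either vanishes on $V$ or is nowhere zero on the curve. Then the real points of $V$ near the curve lie in $\Theta$.

The local real leaf of $\omega_1=\dots=\omega_n=0$ through the curve lies in $\Gamma$, because all the attached forms vanish on it. So it lies in $\Theta\cap\Gamma$, and $dy-\omega$ vanishes on it. Thus $(dy-\omega)\wedge\omega_1\wedge\dots\wedge\omega_n$ vanishes at the points of the curve, and hence on $V$. It follows that

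$$dy-\omega=\sum_l\alpha_l\omega_l$$

with rational coefficients $\alpha_l$. Differentiating shows that each $d\alpha_l$ lies in the span of $\omega_1,\dots,\omega_n$. So $\alpha_l$ is constant along the curve, and hence on $V$. We have obtained

$$\omega=d\zeta_0+\sum_{l\ge1}\beta_l\,\frac{d\zeta_l}{\zeta_l}\tag{11}$$

with constants $\beta_l$ and rational functions $\zeta_l$ on $V$.

Restrict (11) to a general algebraic curve in $V$ on which $\lambda$ is nonconstant, and take the trace to the elliptic curve $\mu^2=P(\lambda)$. This gives an identity of the form (11) on the elliptic curve. By regrouping, we may assume that the $\beta_l$ are linearly independent over $\mathbb Q$.

The only poles of $\omega$ are the two points at infinity. There $\omega=(\pm i+O(\lambda^{-2}))\,d\lambda$, so the poles are double and have no residue. Comparing residues shows that $\zeta_l$ is constant for $l\ge1$.

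Hence $\omega=d\zeta_0$, where $\zeta_0$ has only simple poles, both at infinity. By Riemann–Roch, $\zeta_0$ is an affine function of $\lambda$. This is impossible, because $\omega$ changes sign under $\mu\mapsto-\mu$. ∎

### B. Exact solutions

We prove Theorem 2(a) by showing that a formula for the length would give a formula for an extremal.

Suppose $f=L^*$ on a subset of $\mathcal H$ of positive measure. By Lemma 1, shortest paths to these goals have $j\ne0$. Those with $h=0$ depend on four parameters, since the covector can be rescaled. Their goals form a null set.

For $h=1$, the endpoint map $\mathcal E$ is analytic in the four initial data and the length $s$. Discard the nongeneric data, the critical values of $\mathcal E$, and a closed null set off which $f$ is analytic. This removes only a null set of goals. So $f\circ\mathcal E=s$ on a set of positive measure among the remaining parameters. By analyticity, the identity holds throughout some ball $O$ of generic parameters on which $\mathcal E$ is a diffeomorphism onto its image.

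The Hamiltonian is homogeneous of degree one in the covector. Its flow therefore preserves the form $p\cdot d\gamma+q\cdot dv$. This form vanishes on the initial fiber and takes the value $h=1$ on the flow direction. So it pulls back to $ds$ on $O$. Comparing with $f\circ\mathcal E=s$, we see that the final covector is $df$.

On a small ball of goals inside $\mathcal E(O)$, the conserved quantities are thus

$$p=\nabla_xf,\qquad M=x\times\nabla_xf+b\times\nabla_bf .$$

These are closed-form functions of the goal. A nonempty level set of $(p,M)$ lies on the trace of one generic extremal and contains an arc of it. This contradicts Lemma 6. ∎

### C. Approximate solutions

We prove Theorem 2(b) by showing that a better approximation would have to locate a jump of $L^*$ exactly.

Suppose $L^*\le f\le AL^*+C$ almost everywhere. Choose $\eta\in(0,\pi/2)$ with $A\eta+C<2\pi-\eta$. Let $U$ be the set of goals with $|x|<2\sin(\eta/2)$. By Lemma 2, every path to $U$ has length below $\eta$ or above $2\pi-\eta$.

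Let $\mathcal S=U\cap\{L^*<\eta\}$. It is closed in $U$ by semicontinuity, and it is the closure of its interior by extension. It differs by a null set from the closed-form set $U\cap\{f<2\pi-\eta\}$. It is therefore the closure in $U$ of the interior of that set, and so is closed-form.

The set $U^+=U\cap\{\det(a,b,x)>0\}$ is connected. It meets the interior of $\mathcal S$, by mirror symmetry. It also contains goals with $a\cdot x<0$, which are outside $\mathcal S$. So the boundary of $\mathcal S$ separates $U^+$ and has dimension four. In some small ball in $U^+$, we therefore have $\mathcal S=\{\chi\le0\}$, with $\chi$ analytic and $d\chi\ne0$. Let $\Sigma=\{\chi=0\}$ in this ball.

A path of length below $\eta$ to a point of $\Sigma$ locally maximizes the value of $\chi$ at its goal, with the final time free. By the maximum principle, it is an extremal with $h=0$ and final covector $d\chi$. Its goal is skew, so $j\ne0$ by Lemma 1.

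Rescale the covector so that $|p|=1$. Then $(p,M)$ is computed from the outward conormal of $\mathcal S$, and is a closed-form function on $\Sigma$. Nongeneric extremals with $h=0$ and $j\neq0$ reach a set of zero four-dimensional measure. So some point of $\Sigma$ is reached by a generic one.

The outward conormals of $\Sigma$ form a Lagrangian submanifold. The Hamiltonian is smooth near it and zero on it, so the Hamiltonian vector field is tangent to it. The generic extremal therefore stays in $\Sigma$ for nearby times, with its covector conormal. The corresponding level set of $(p,M)$ lies on its trace and contains an arc of it. This again contradicts Lemma 6. ∎

## VII. Discussion

### A. Comparison of the bounds

Table I combines the two theorems, with the turning radius restored.

**Table I.** The CSC solution and an arbitrary closed-form solution.

| Quantity | Shortest CSC path | Any closed form |
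|---|---|---|
| Least distance beyond which the length is always exact | $4r$ | at least $4r$ |
| Volume of goal positions with a wrong length, averaged over headings | $5\pi^2r^3$ | at least $5\pi^2r^3$ |
| Supremum of the excess, for upper bounds on $L^*$ | $2\pi r$ | at least $2\pi r$ |

Taking $C=0$ in Theorem 2(b) also shows that no closed-form planner has a bounded approximation ratio.

### B. Scope

The test (1) is asserted only for skew goals, whereas the bounds $4r$ and $2\pi r$ hold for all goals. Theorem 2 concerns the exact curvature bound and the exact goal. It does not exclude iterations of unbounded length, formulas that use elliptic integrals, or planners that are allowed a small tolerance in either constraint.

## VIII. Conclusions

Up to a null set, the CSC model of [7] is exact wherever any closed-form solution of the 3D Dubins problem can be exact. Its worst-case excess length, one turning circle, is also the least possible in closed form. For a skew goal, inequality (1) tells a planner before any root finding whether the shortest CSC path is a true shortest path. When the inequality fails, the shortest path is helicoidal, so numerical work on such paths can be confined to an explicit bounded region.
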